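# Optimal Safe Learning Rates for Exponentiated Gradient Training of Log-Linear and Max-Margin Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Exponentiated gradient (EG) algorithms train structured predictors through their convex duals. With a fixed learning rate, batch EG has error $O(1/T)$ after $T$ updates. This paper asks how much can be gained by changing only the learning rates, if the dual objective may never rise above its starting value. We show that the best possible rate for max-margin models is $T^{-3/2}$, up to logarithmic factors. For log-linear models with condition number $L$, we show that $\tilde O(L^{2/3}+\sqrt L\log(1/\epsilon))$ updates suffice, and that the exponent $2/3$ is optimal. The algorithm follows a fixed schedule and restarts it when a symmetrized KL divergence exceeds a budget. The lower bounds hold even for learning rates chosen in hindsight.

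## 1. Introduction

Conditional random fields and max-margin Markov networks can both be trained by minimizing a convex function over a product of simplices. Globerson et al. (2007) analyzed EG for the two problems together. Their argument symmetrizes the KL divergence between consecutive iterates, and gives a $1/T$ rate for a fixed learning rate. In their experiments they instead halved the learning rate until the objective fell, and they suggested that a better search might do better still.

We ask how much the best possible search can gain for the batch algorithm. Call a sequence of positive learning rates *safe* if no iterate has a larger dual objective than the initial point. Halving rules, exact line searches and the usual non-monotone line searches all produce safe sequences.

The answer is that the exponent $1$ improves to $3/2$, and no further. We give a safe rule that attains this exponent (Theorem 1), and problems on which no safe sequence does better (Theorem 2). We also show that a safe schedule fixed in advance cannot pass $4/3$, so the rule has to adapt. For comparison, the best exponent for gradient descent with predetermined steps on smooth convex functions is $\log_2(1+\sqrt2)\approx1.27$.

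The symmetrized KL divergence is again the main tool. We show that it controls how far EG departs from a linear recursion, however large the learning rates are. The same quantity measures progress on the objective. So either the linear recursion is accurate and Chebyshev learning rates can be used, or the objective falls by a definite amount.

## 2. Dual Problems for Log-Linear and Max-Margin Models

Take examples $\{(x_i,y_i)\}_{i=1}^n$, a finite label set $\mathcal Y$, features $\boldsymbol\phi$ and a regularization constant $C>0$. Let $\Delta^n$ be the product of $n$ probability simplices over $\mathcal Y$. Define
$$v_{i,y}=\frac{\boldsymbol\phi(x_i,y_i)-\boldsymbol\phi(x_i,y)}{\sqrt C},\qquad z(\alpha)=\sum_{i,y}\alpha_{i,y}v_{i,y}.$$
The weight vector of $\alpha\in\Delta^n$ is $z(\alpha)/\sqrt C$. We minimize
$$Q(\alpha)=\sigma\sum_{i,y}\alpha_{i,y}\log\alpha_{i,y}+b\cdot\alpha+\tfrac12\|z(\alpha)\|^2,\qquad\sigma\in\{0,1\}.$$
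For $\sigma=0$ this is the max-margin dual with losses $-b$. For $\sigma=1$ it is the log-linear dual with base measure $e^{-b}$, usually with $b=0$.

Let $A$ be the Gram matrix of the $v_{i,y}$, and write $a=|A|_\infty=\max\|v_{i,y}\|^2>0$. Let $D$ be the KL divergence summed over examples. The Bregman divergence of $Q$ is
$$B_Q[\alpha'\|\alpha]=\sigma D[\alpha'\|\alpha]+\tfrac12\|z(\alpha')-z(\alpha)\|^2 .$$
Throughout, $L>\sigma$ is any constant such that
$$B_Q[\alpha'\|\alpha]\le L\,D[\alpha'\|\alpha]\quad\text{on }\Delta^n. \tag{1}$$
By the Pinsker and Cauchy–Schwarz inequalities, $L=\sigma+na$ always works. (The factor $n$ is missing from Lemma 2 of Globerson et al. (2007), and appears in Collins et al. (2008).)

We fix a minimizer $\alpha^*$, an interior starting point $\alpha^1$, and a bound $D_*\ge D[\alpha^*\|\alpha^1]$. For a uniform start one can take $D_*=n\log|\mathcal Y|$.

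## 3. A Restarted Exponentiated Gradient Algorithm

The batch EG update is
$$\alpha^{t+1}_{i,y}\propto\alpha^t_{i,y}\exp\big(-\eta_t\nabla_{i,y}Q(\alpha^t)\big).$$
We call the following quantity its *dissipation*:
$$J_t=\nabla Q(\alpha^t)\cdot(\alpha^t-\alpha^{t+1})=\frac{D[\alpha^t\|\alpha^{t+1}]+D[\alpha^{t+1}\|\alpha^t]}{\eta_t}.$$
The second equality is the symmetrization identity of Globerson et al. (2007).

Let $\epsilon$ be the target accuracy. For $\sigma=0$ assume $\epsilon\le LD_*$ and put $\Lambda=LD_*/\epsilon$. For $\sigma=1$ put $\Lambda=L$. Set
$$\ell=2\lceil c_1\log(2+\Lambda)\rceil,\qquad K=\lfloor\log_4\Lambda\rfloor .$$
Here $c_1$, and $c_2$ below, are sufficiently large absolute constants. We make no attempt to optimize powers of $\ell$. The schedule is built from lists of numbers in three steps.

**Chebyshev lists.** For $0<\varphi\le\pi/2$, let $\mathcal C(0,\varphi)$ have the single entry $1/\sin^2\varphi$. Let $\mathcal C(k,\varphi)$ be $\mathcal C(k-1,\frac\pi2-\frac\varphi2)$ followed by $\mathcal C(k-1,\frac\varphi2)$. Write $\mathcal C_k=\mathcal C(k,\pi/4)$. Its entries are at most $2\cdot4^k$.

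**Damping.** To form the list $W_k$, write down $\ell$ copies of the *round* $\mathcal C_0\mathcal C_1\cdots\mathcal C_k$. Then replace each entry $h\ge\ell^6$ by
$$W_j,\ h,\ W_j,\qquad j=\lfloor\log_4(h/\ell^6)\rfloor<k.$$
The two copies of $W_j$ are the *dampers* of $h$.

**Stages.** Stage $k$ consists of $\ell^{12}$ copies of $W_k$, with every entry multiplied by $1/(2\ell^{13}L)$. Its scale and budget are
$$s_k=\frac{4^k}{L},\qquad\beta_k=\frac1{\ell^{c_2}\,a\,s_k^2}.$$

The algorithm is shown in Figure 1.

> **Initialization:** Make one EG update with rate $1/L$.
>
> **Algorithm:** Repeat the following *run*.
>
> - Perform stage $0$, and let $E_0$ be its total dissipation. If $E_0\ge\beta_0/2$, end the run.
> - For $k=1,\dots,K$, set $E_k=0$, and for each rate of stage $k$:
>   - If the update would give $E_k+J_t>\beta_k$, shorten the rate so that $\beta_k/2\le E_k+J_t\le\beta_k$.
>   - Make the update and add $J_t$ to $E_k$.
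>   - If $E_k\ge\beta_k/2$, end the run.

*Figure 1.* Batch EG with restarted learning rates.

The dissipation is a nondecreasing function of the rate, with slope at most $n\|\nabla Q(\alpha^t)\|_\infty^2$ (App. A). A shortened rate can therefore be found by bisection, using logarithmically many trial updates. This happens at most once per run.

## 4. Convergence Results

### 4.1. Divergence Inequalities

Write $z^t=z(\alpha^t)$ and
$$\delta_t=Q(\alpha^t)-Q(\alpha^*),\qquad D_t=D[\alpha^*\|\alpha^t],\qquad M_t=\tfrac12\|z^{t+1}-z^t\|^2.$$
The definition of $B_Q$ and the bound $D[\alpha^{t+1}\|\alpha^t]\le\eta_tJ_t$ give
$$\delta_{t+1}-\delta_t\le-(1-\sigma\eta_t)J_t+M_t. \tag{2}$$
The update also satisfies
$$\eta_t\nabla Q(\alpha^t)\cdot(\alpha^{t+1}-\alpha^*)=D_t-D_{t+1}-D[\alpha^{t+1}\|\alpha^t].$$
Since $B_Q[\alpha^*\|\alpha^t]\ge\sigma D_t$, it follows that
$$\eta_t\delta_{t+1}+D_{t+1}\le(1-\sigma\eta_t)D_t+\big(\eta_tB_Q[\alpha^{t+1}\|\alpha^t]-D[\alpha^{t+1}\|\alpha^t]\big). \tag{3}$$
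The last bracket is at most $0$ if $\eta_t\le1/L$, and at most $\eta_tM_t$ if $\sigma\eta_t\le1$. Our task is thus to show that the $M_t$ are small on average compared with the $J_t$.

### 4.2. Comparison with a Linear Recursion

Let $P_{[t,r)}(\lambda)=\prod_{t\le j<r}(1-\eta_j\lambda)$, with empty products equal to $1$. For a polynomial $p$, let $\|p\|_*$ be the larger of $\max|p(\lambda)|$ and $\max|\lambda p'(\lambda)|$ over $[0,L]$.

**Lemma 1** *For any positive learning rates and any $u<r$,*
$$\|z^{r+1}-z^r\|\le\eta_r\sqrt{\frac{J_u}{\eta_u}}\max_{\lambda\in[0,L]}\sqrt\lambda\,|P_{[u,r)}(\lambda)|+6\sqrt a\,\eta_r\sum_{t=u}^r\big(\|P_{[t,r)}\|_*+\|P_{[t+1,r)}\|_*\big)J_t .$$

See App. A for the proof. The first term is what a linear recursion would give. The second accounts for all nonlinearity, and it is linear in the dissipations while the first involves a square root. The lemma allows the probability of a label to change by an arbitrarily large factor in one update.

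The schedule is designed to make both terms small. The next lemma is proved in App. B.

**Lemma 2** *Index the rates of stages $0,\dots,K$ consecutively.*

*(a) Stage $k$ has at most $4\ell^{13}2^k$ rates. Each is at most $s_k/\ell^{13}$, and their sum lies in $[s_k,2s_k]$.*

*(b) If $u$ is in the first half of stage $k-1$ and $r$ is in stage $k$, then $\sqrt\lambda\,|P_{[u,r)}(\lambda)|\le6\ell^6/\sqrt{s_{k-1}}$ on $[0,L]$.*

*(c) If $t$ is in stage $k-1$ or $k$, then $\sum_r\eta_r\|P_{[t,r)}\|_*\le\ell^{O(1)}s_k$, where the sum is over $r\ge t$ in stage $k$.*

### 4.3. Convergence of the Restarted Algorithm

**Lemma 3** *At any moment in stage $k$ of a run, the sum of $M_t$ over the updates made so far in that stage is at most $O(1/\ell)\,(E_{k-1}+E_k)$. Here $E_k$ is the current value, and $E_{-1}=0$.*

**Proof:** In stage $0$, Eq. 1 gives $M_t\le L\eta_tJ_t\le J_t/\ell^{13}$.

Let $k\ge1$. The rates in the first half of stage $k-1$ sum to at least $s_{k-1}/2$. So one of them satisfies $J_u/\eta_u\le2E_{k-1}/s_{k-1}$. Apply Lemma 1 with this $u$ to each update $r$ of stage $k$. A shortened rate is the last of its run, so it enters none of the polynomials and only lowers the bound.

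By Lemma 2(a,b), the squares of the first terms sum to at most
$$\frac{2s_k^2}{\ell^{13}}\cdot\frac{2E_{k-1}}{s_{k-1}}\cdot\frac{36\ell^{12}}{s_{k-1}}=O(E_{k-1}/\ell).$$
By Lemma 2(c), the second terms sum to at most $\ell^{O(1)}\sqrt a\,s_k(E_{k-1}+E_k)$. The algorithm ensures $E_{k-1}+E_k\le9\beta_k$. For large $c_2$, the square of this sum is therefore at most $(E_{k-1}+E_k)/\ell$. □

**Lemma 4** *At any moment in a run, $Q$ has fallen since the start of the run by at least half of the run's dissipation so far. In particular, the learning rates are safe. Moreover, with $S_t=\sum_{j<t}\eta_j$ and $t\ge2$,*
$$\delta_t\le\frac{D_*}{S_t}\quad(\sigma=0),\qquad\delta_t\le\frac{D_*}{e^{S_t}-1}\quad(\sigma=1).$$

**Proof:** Within runs, $\sigma\eta_t\le\ell^{-13}$. Summing Eq. 2 and using Lemma 3 gives the first claim. The initial update does not increase $Q$, by Eq. 1.

For the last claim, define
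$$\pi_t=\prod_{j<t}(1-\sigma\eta_j)^{-1},\qquad\omega_t=\sum_{j<t}\eta_j\pi_{j+1},\qquad\Phi_t=\omega_t\delta_t+\pi_tD_t .$$
Then $\omega_t=S_t$ if $\sigma=0$, and $\omega_t=\pi_t-1\ge e^{S_t}-1$ if $\sigma=1$. So it suffices to prove $\Phi_t\le D_*$.

Eq. 3 gives $\Phi_2\le D_*$. For $t\ge2$, adding $\pi_{t+1}$ times Eq. 3 to $\omega_t$ times Eq. 2 gives
$$\Phi_{t+1}-\Phi_t\le\omega_{t+1}M_t-\tfrac12\omega_tJ_t. \tag{4}$$

Across stages $k-1$ and $k$ of a run, $S_t$ grows by at most $3s_k$. At their start $S_t\ge s_k/16$, because of stage $k-2$ or, when $k=1$, the initial update. For $\sigma=0$, then, $\omega_t$ changes by a bounded factor across the two stages. For $\sigma=1$ we have $s_k\le1$, and the factor is at most $1+O(s_k)/(1-e^{-s_k/16})=O(1)$. The same holds for stage $0$ alone.

Lemma 3 now shows that the right side of Eq. 4 has a nonpositive sum over every initial part of a run. □

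### 4.4. Convergence Rate

**Theorem 1** *The algorithm in Figure 1 is safe, and has $\delta_t\le\epsilon$ after at most*
$$\ell^{O(1)}\left[\Big(1+\frac{aD_*}{L}\Big)^{1/6}\Lambda^{2/3}+\sigma\sqrt\Lambda\,\log\Big(1+\frac{D_*}\epsilon\Big)\right]$$
*updates, where $\ell=O(\log(2+\Lambda))$.*

**Proof:** By Lemma 4, it suffices to reach $S_t\ge S^*$, where $S^*=D_*/\epsilon$ for $\sigma=0$ and $S^*=\log(1+D_*/\epsilon)$ for $\sigma=1$. We count the updates of all runs that start earlier.

Say that a run ending in stage $k$ has scale $s=s_k$. It makes at most $\ell^{O(1)}\sqrt{Ls}$ updates, and its rates sum to at least $s/4$. If the budget ends it, then it lowers $Q$ by at least $\beta_k/4=1/(4\ell^{c_2}as^2)$.

Group the runs by the interval $[S,2S)$, with $S=2^j/L$, that contains $S_t$ at their start. There are $O(\ell+\sigma S^*)$ groups. Set aside the last run of each group. Also set aside the runs that complete stage $K$, of which there are $O(1+\sigma S^*)$. Each run set aside makes at most $\ell^{O(1)}\sqrt\Lambda$ updates.

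The scales of the remaining runs in a group satisfy
$$\sum s\le4S,\qquad\sum s^{-2}\le4\ell^{c_2}a\delta,$$
where $\delta$ is the error at the start of the group. Hölder's inequality gives
$$\sum\sqrt s\le\Big(\sum s\Big)^{5/6}\Big(\sum s^{-2}\Big)^{1/6}\le\ell^{O(1)}S^{5/6}(a\delta)^{1/6}.$$
Insert the bound on $\delta$ from Lemma 4 and sum over groups. The result is $\ell^{O(1)}(aD_*)^{1/6}(D_*/\epsilon)^{2/3}$ for $\sigma=0$, and $\ell^{O(1)}(aD_*)^{1/6}$ for $\sigma=1$. Multiplying by $\sqrt L$ completes the proof. □

With a uniform start and $L=\sigma+na$, we have $aD_*/L\le\log|\mathcal Y|$. Up to logarithms and a factor $(1+\log|\mathcal Y|)^{1/6}$, the numbers of updates compare as follows.

| | Fixed rate (Collins et al., 2008) | Theorem 1 |
|---|---|---|
| Max-margin | $LD_*/\epsilon$ | $(LD_*/\epsilon)^{2/3}$ |
| Log-linear | $L\log(D_*/\epsilon)$ | $L^{2/3}+\sqrt L\log(D_*/\epsilon)$ |

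### 4.5. Lower Bounds

The lower bounds cover more than safe sequences. They allow an error that starts below $1$ to rise as high as $L/10$.

**Theorem 2** *Let $\sigma\in\{0,1\}$. Consider problems with $L^{O(1)}$ binary examples that satisfy Eq. 1, with $|A|_\infty=L$, $D[\alpha^*\|\alpha^1]\le2$ and $\delta_1\le1$. Say that positive rates $\eta_1,\dots,\eta_T$ solve such a problem if $\delta_{T+1}<1/16$ and $\delta_t\le L/10$ for all $t\le T+1$. Each of the following holds for infinitely many $L$.*

*(a) There is a problem for which every sequence that solves it has $T=\Omega(L^{2/3}/\sqrt{\log L})$.*

*(b) There is a finite family of problems for which every sequence that solves all of them has $T=\Omega(L^{3/4}/\sqrt{\log L})$.*

The proof is in App. C. Here $\Lambda=\Theta(L)$ and $aD_*/L=O(1)$, so part (a) matches Theorem 1 up to logarithms for both models. For $\sigma=0$ we may rescale $Q$ so that $L=1$. Part (a) then gives worst-case error $\tilde\Omega(T^{-3/2})$ for every safe rule. Part (b) gives $\tilde\Omega(T^{-4/3})$ for safe predetermined schedules.

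## 5. Structured Prediction and the Primal Problem

Suppose that labels are sets of parts, and that $\boldsymbol\phi$, $b$ and $\log\alpha^1$ decompose over parts. As in Bartlett et al. (2004), the iterates have the form $\alpha^t_{i,y}\propto\exp\sum_{r\in y}\theta^t_{i,r}$. If $\mu^t_{i,r}$ are the part marginals, then
$$J_t=\frac1{\eta_t}\sum_{i,r}(\theta^t_{i,r}-\theta^{t+1}_{i,r})(\mu^t_{i,r}-\mu^{t+1}_{i,r}).$$
The restart test thus uses only the marginals that EG already computes.

For $\sigma=1$ and $b=0$, the regularized negative log-likelihood in the variable $u=\sqrt C\,\mathbf w$ is
$$F(u)=\sum_i\log\sum_ye^{-v_{i,y}\cdot u}+\tfrac12\|u\|^2 .$$
From a uniform start, $\alpha^t_{i,y}\propto e^{-v_{i,y}\cdot u^t}$, where $u^1=0$ and $u^{t+1}=u^t-\eta_t\nabla F(u^t)$. Also $z^t=u^t-\nabla F(u^t)$, which is one further gradient step. Since $F$ is $L$-smooth with minimizer $z(\alpha^*)$,
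$$F(z^t)-\min F\le\tfrac L2\|z^t-z(\alpha^*)\|^2\le L\delta_t .$$
Theorem 1, used with accuracy $\epsilon/L$, is therefore also a guarantee for plain gradient descent on regularized logistic regression and conditional random fields, for arbitrary data.

## 6. Related Work

The fixed-rate analysis of EG for these duals is due to Bartlett et al. (2004), Globerson et al. (2007) and Collins et al. (2008). Eq. 1 is now called relative smoothness (Bauschke et al., 2017; Lu et al., 2018). It does not by itself permit acceleration (Dragomir et al., 2022), even for the entropy (Aguirre & Ostrovskii, 2026). Lemma 1 uses the quadratic form of the data term. Its third-moment estimates are related to those of Bach (2010), but they are expressed through the dissipation rather than the distance moved by the weights.

Chebyshev steps for quadratics go back to Young (1953). The recursive ordering of $\mathcal C_k$ comes from Lebedev and Finogenov (1971), and our bounds on its partial products are variants of those of Agarwal et al. (2021). The dampers are added here to obtain Lemma 2(c).

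For Euclidean gradient descent, Altschuler and Parrilo (2025a; 2025b) obtained error $O(T^{-1.271})$ on smooth convex functions, and $O(L^{0.787}\log(1/\epsilon))$ steps at condition number $L$; see also Grimmer et al. (2025). These "silver" rates are optimal for predetermined steps (Ye & Liu, 2026; Jeong & Hong, 2026). Two recent preprints improve on them with adaptive or random steps (arXiv:2612.38130; arXiv:2612.42935). As far as we know, no published result of this kind reaches the exponent $3/2$ or covers the max-margin dual. Wu et al. (2024; 2025) accelerate logistic regression by large steps, assuming separable data.

Methods that change the update can be faster than any safe choice of learning rates. Zhang et al. (2010) obtain a $1/T^2$ rate for max-margin networks, and Nesterov's (1983) method needs $O(\sqrt L\log(1/\epsilon))$ steps on the log-linear primal.

## 7. Conclusion

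Up to logarithms, the best worst-case rate of batch EG with safe learning rates is $T^{-3/2}$, and attaining it requires adaptivity. The result concerns exponents: our logarithmic factors are large, and we do not claim that this schedule is practical.

The lower bound uses a non-uniform starting point, a nonzero $b$, and problems in which $L$ is much smaller than $n|A|_\infty$. We do not know whether it holds without these features, or for learning rates with unrestricted excursions. The corresponding question for the online algorithm, where each example has its own rate, is not addressed here.

## A. Proof of Lemma 1

Fix an update $t$ and let $X=\nabla Q(\alpha^t)$. For $0\le\tau\le\eta_t$, let $\alpha_{i,y}(\tau)\propto\alpha^t_{i,y}e^{-\tau X_{i,y}}$. Under these distributions define
$$V(\tau)=\sum_i\mathrm{Var}(X_i),\qquad g(\tau)=\sum_i\mathrm{Cov}(v_i,X_i),\qquad H(\tau)=\sum_i\mathrm{Cov}(v_i),$$
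and put $G=\sigma I+H$. Differentiating in $\tau$ gives
$$J_t=\int_0^{\eta_t}V\,d\tau,\qquad z^{t+1}-z^t=-\int_0^{\eta_t}g\,d\tau .$$
Expanding Eq. 1 to second order along the tilt by $v_{i,y}\cdot e$ gives $\|He\|^2\le(L-\sigma)e^THe$ for every vector $e$. So the eigenvalues of $G$ lie in $[0,L]$.

**Variation during an update.** We claim that every polynomial $p$ satisfies
$$\|p(G)g\|\le\sqrt V\max_{[0,L]}\sqrt\lambda\,|p(\lambda)|,\qquad\Big\|\frac d{d\tau}\,p(G)g\Big\|\le4\sqrt a\,\|p\|_*V. \tag{5}$$

Let bars denote centering within each example. Let $U$ have rows $\sqrt{\alpha_{i,y}}\,\bar v_{i,y}^T$, let $\xi$ have entries $\sqrt{\alpha_{i,y}}\,\bar X_{i,y}$, and let $Z=\mathrm{diag}(\bar X)U$. Then
$$H=U^TU,\qquad g=U^T\xi,\qquad H'=-U^TZ,\qquad g'=-Z^T\xi .$$
Also $\|\xi\|^2=V$, and the Frobenius norm satisfies $\|Z\|_F^2\le4aV$. This proves the first part of Eq. 5, and shows $\|g'\|\le2\sqrt aV$.

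Work in an orthonormal eigenbasis of $H$, with eigenvalues $\lambda_j$. The singular value decomposition of $U$ gives $H'_{jk}=-\sqrt{\lambda_j}\,\tilde Z_{jk}$ and $g_k=\sqrt{\lambda_k}\,\tilde\xi_k$, where $\|\tilde Z\|_F^2\le4aV$ and $\|\tilde\xi\|^2\le V$.

Put $q(\lambda)=p(\sigma+\lambda)$, so that $|\lambda q'(\lambda)|\le\|p\|_*$ on $[0,L-\sigma]$. By the Daleckii–Krein formula (Bhatia, 1997), the derivative of $q(H)$ has entries $q[\lambda_j,\lambda_k]H'_{jk}$, where $q[\cdot,\cdot]$ is the divided difference. Applied to $g$, this derivative has $j$th coordinate
$$-\sum_k\sqrt{\lambda_j\lambda_k}\;q[\lambda_j,\lambda_k]\,\tilde Z_{jk}\tilde\xi_k .$$
For positive eigenvalues, $|q(\lambda_j)-q(\lambda_k)|\le\|p\|_*|\log(\lambda_j/\lambda_k)|$. The logarithmic mean is at least the geometric mean, so
$$\sqrt{\lambda_j\lambda_k}\,\big|q[\lambda_j,\lambda_k]\big|\le\|p\|_* .$$
This bound also holds when the eigenvalues coincide or one is zero. By Cauchy–Schwarz, the vector above has norm at most $2\sqrt a\|p\|_*V$. Adding $\|q(H)g'\|$ proves Eq. 5.

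**Passing to the next update.** Write $g_t,H_t,G_t$ for the values at $\tau=0$ in update $t$. Up to a constant for each $i$,
$$\nabla_{i,y}Q(\alpha^{t+1})=(1-\sigma\eta_t)X_{i,y}+v_{i,y}\cdot(z^{t+1}-z^t).$$
The bound on $g'$ gives $z^{t+1}-z^t=-\eta_tg(\eta_t)+e_t$ with $\|e_t\|\le2\sqrt a\,\eta_tJ_t$. Hence
$$g_{t+1}=(I-\eta_tG_{t+1})\,g(\eta_t)+H_{t+1}e_t .$$
For $t<r$, multiply by $P_{[t+1,r)}(G_{t+1})$. Use Eq. 5 and the identity $\eta_t\lambda P_{[t+1,r)}=P_{[t+1,r)}-P_{[t,r)}$. For every $\tau\in[0,\eta_t]$ we obtain
$$\big\|P_{[t+1,r)}(G_{t+1})g_{t+1}-P_{[t,r)}(G(\tau))g(\tau)\big\|\le6\sqrt a\big(\|P_{[t,r)}\|_*+\|P_{[t+1,r)}\|_*\big)J_t .$$

Take $\tau=0$ for $u<t<r$. For $t=u$, take a $\tau$ with $V(\tau)\le J_u/\eta_u$. Telescoping and applying the first part of Eq. 5 bounds $\|g_r\|$. The lemma then follows from
$$\|z^{r+1}-z^r\|\le\eta_r\|g_r\|+2\sqrt a\,\eta_rJ_r .\qquad\square$$

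## B. Proof of Lemma 2

We use the unscaled lists and the variable $x=\lambda/(2\ell^{13}L)\in[0,1/2]$. For a list $I$, let $P_I(x)=\prod_{h\in I}(1-hx)$, and let $\mathrm{mass}(I)$ be the sum of its entries. A *segment* is a sublist of consecutive entries. All entries are at least $1$. Put $N=6\ell^{13}\Lambda$. The choice of $c_1$ ensures that $\ell$ is large, $K\le\ell$ and $2^\ell\ge N^{10}$.

**Chebyshev lists.** Write $x=\sin^2\theta$. Induction on $k$ gives
$$P_{\mathcal C(k,\varphi)}(x)=1-\frac{\sin^2(2^k\theta)}{\sin^2\varphi},\qquad\mathrm{mass}(\mathcal C(k,\varphi))=\frac{4^k}{\sin^2\varphi}.$$
View these lists as nodes of a binary tree. The last entry of a node is $1/\sin^2(\varphi/2^k)$. It is the largest entry, and is at least a third of the mass.

A first child has angle at least $\pi/4$, so it satisfies $|P|\le1$. The same bound holds for $\mathcal C_k$. It also holds for any proper prefix of a node, since such a prefix is a concatenation of first children.

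Every suffix of a node of mass $m$ satisfies $|P|\le\max(1,xm)$. This is clear for the whole node. For a proper suffix, consider the ancestors of the entry just before it, with angles $\varphi_i$ and masses $m_i\ge4^i$. Then $m_{i+1}/m_i=1/\cos^2\varphi_i$. The suffix is a concatenation of siblings of some of these ancestors. The sibling at level $i$ has angle $\pi/2-\varphi_i$, so it satisfies
$$|P|\le\max\big(1,\ \min(1,4^ix)\,m_{i+1}/m_i\big).$$
If $j$ is the lowest level whose factor exceeds $1$, the product is at most $4^jx\,m/m_j\le xm$.

Call a concatenation of lists $\mathcal C_k$ a *skeleton*. A nonempty segment $I$ of a skeleton consists of a nonempty suffix of a node, some complete lists $\mathcal C_k$, and a proper prefix of a node. Hence
$$|P_I(x)|\le\max(1,\,3x\max I). \tag{6}$$

The polynomial of the round $\mathcal C_0\cdots\mathcal C_k$ is
$$\prod_{i=0}^k\cos(2^{i+1}\theta)=\frac{\sin(2^{k+2}\theta)}{2^{k+1}\sin2\theta},$$
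and $\sin2\theta\ge\sqrt{2x}$. This gives a dichotomy:

- If $2\cdot4^kx\ge1$, the round satisfies $|P|\le1/2$.
- Otherwise every entry $h$ of $W_k$ satisfies $0\le1-hx\le1$.

**Part (a).** We show by induction that $W_k$ has length at most $4\ell2^k$ and mass in $[2\ell4^k,4\ell4^k]$.

Its skeleton has length at most $2\ell2^k$ and mass in $[2\ell4^k,\frac83\ell4^k]$. The entries of $\mathcal C_k$ are $1/\sin^2((2j-1)\pi/2^{k+2})$ for $1\le j\le2^k$. So $\sum\sqrt h=O(\ell^22^k)$ over the skeleton. By induction, the two dampers of $h$ have total length at most $8\sqrt h/\ell^2$ and total mass at most $8h/\ell^5\le h/2$.

This proves both bounds, and (a) follows on rescaling. The whole schedule has mass at most $N$.

**Prefixes and suffixes.** Every prefix of $W_k$ satisfies $|P|\le1$, by induction. Indeed, it consists of a prefix of the skeleton, complete dampers, and a prefix of a damper.

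Fix $x$. Call an entry *large* if it has dampers $W_j$ with $2\cdot4^jx\ge1$. Each of the $\ell$ rounds of such a damper, with its own dampers included, satisfies $|P|\le1/2$. An entry that is not large has $xh\le2\ell^6$, and every factor from its dampers lies in $[0,1]$.

Every suffix of $W_k$ satisfies $|P|\le6\ell^6$, again by induction. The suffix consists of a suffix of a damper, a suffix $I'$ of the skeleton, and complete dampers. These include the right damper of every entry of $I'$. There are three cases.

- If $I'$ is empty, the induction hypothesis applies.
- If the last entry of $I'$ is large, its right damper contributes $2^{-\ell}$. The product is at most $6\ell^6\cdot3N\cdot2^{-\ell}\le1$.
- Otherwise no skeleton entry is large, since the last is the largest. Then Eq. 6 gives the bound.

**Part (b).** The segment $[u,r)$ consists of a suffix of $W_{k-1}$, at least $\ell^{12}/2$ copies of $W_{k-1}$, and a prefix of stage $k$. By the dichotomy, its polynomial has absolute value at most $6\ell^6\max(2^{-\ell},e^{-\lambda s_{k-1}/2})$. Since $\lambda s_{k-1}\le\Lambda$, this gives (b).

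**General segments.** The schedule is itself a skeleton with dampers inserted. Given a segment $I$, pass to the innermost damper containing it, if there is one. Then $I$ consists of a suffix of a damper, a skeleton segment with some of its dampers, and a prefix of a damper. Therefore
$$|P_I(x)|\le6\ell^6\max(1,\,3x\max I)\le N^2. \tag{7}$$

Repeating this decomposition at the two ends covers $I$ by $O(\ell)$ skeleton segments lying inside $I$, together with their dampers. Each such segment is a union of $\ell^{O(1)}$ nodes, and each node has mass at most $3\max I$. Hence
$$\mathrm{mass}(I)\le\ell^{O(1)}\max I. \tag{8}$$

**Part (c).** For $r>t$, let $I=[t,r)$ and $I^+=[t,r]$. Put $d_r=\mathrm{mass}(I^+)-\max I^+$, and $d_t=0$. We bound $|P_I|$ and
$$|xP_I'(x)|\le\sum_{j\in I}xh_j\,|P_{I\setminus\{j\}}(x)|$$
in two cases.

Suppose $I^+$ has two large entries. Then a complete damper of one of them lies between them. This is the right damper of the first, unless that contains the second, in which case it is the left damper of the second. This damper lies in $I$. Even after one entry is deleted, $I$ splits into at least $\ell-1$ of its rounds and at most four segments. By Eq. 7, both $|P_I|$ and $|xP_I'|$ are at most $N^92^{1-\ell}\le1$.

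Suppose instead that $I^+$ has at most one large entry. Deleting its largest entry leaves two segments with no large entry, so Eq. 8 gives $xd_r\le\ell^{O(1)}$. The entries of $I$ other than its largest sum to at most $d_r$. Apply Eq. 7 to $I$, and to the two sides of each $j\in I$. The largest entry of $I$ occurs in at most one factor of each term, so $|P_I|$ and $|xP_I'|$ are at most $\ell^{O(1)}(1+x\max I)$.

Together the two cases give
$$\|P_I\|_*\le\ell^{O(1)}\big(1+\max I/d_r\big).$$
Finally, $d_r-d_{r-1}=\min(h_r,\max I)$, and every entry up to the end of stage $k$ is at most $2\cdot4^k$. So
$$\sum_r\frac{h_r\max I}{d_r}\le2\cdot4^k\sum_r\frac{d_r-d_{r-1}}{d_r}\le2\cdot4^k(1+\log N).$$
Adding the mass of stage $k$ and rescaling gives (c). □

## C. Proof of Theorem 2

Let $m$ be a large integer. Put $\nu=m^2$ for part (a) and $\nu=m$ for part (b). Set $L=m\nu$.

**The examples.** Example $i$ has labels $\{0,1\}$, with $v_{i,0}=0$ and $v_{i,1}=\sqrt{L\gamma_i}\,e_i$. The $e_i$ are orthonormal and $0<\gamma_i\le1$. Pinsker's inequality gives $B_Q\le(\sigma+L/4)D$, so Eq. 1 holds.

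Write $p_i=\alpha_{i,1}$, and choose $b$ so that the optimum is a prescribed value $p_i^*\in(0,1)$. Put $u_i=\mathrm{logit}\,p_i-\mathrm{logit}\,p_i^*$, $h_t=L\eta_t$ and $\rho=\sigma/L$. The examples evolve independently, with
$$u_i\leftarrow u_i-h_t\big(\rho u_i+\gamma_i(p_i-p_i^*)\big),\qquad\delta_t\ge\frac L2\sum_i\gamma_i(p_i-p_i^*)^2. \tag{9}$$

We use two kinds of example.

- *Walls.* For $j=1,\dots,m$, take $\gamma=1$, $p^*=1/(\nu+1)$ and initial value $u_j=-\log\nu-(j-1)$.
- *Oscillators.* Let $N=8L^3$. For each grid point $\lambda\in\{k/(4N):1\le k\le N\}$, take $N^4$ examples with $\gamma=4\lambda$, $p^*=1/2$ and initial value $u=N^{-3}$.

The problem for (a) contains all these examples. The family for (b) has $m$ problems, each containing all the oscillators and one wall.

Wall $j$ contributes at most $(\log\nu+j-1)/\nu$ to $D[\alpha^*\|\alpha^1]$, and at most $L/(2\nu^2)+1/\nu$ to $\delta_1$. The oscillators contribute $O(L/N)$ to each. So all the problems satisfy the hypotheses.

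Fix a sequence that solves the problem in (a), or the whole family in (b).

**The rates must have a large sum.** Call a wall *far* at time $t$ if $u_j\le-\log\nu$ at all times up to $t$. A far wall has $p_j\le\nu^{-2}$. By Eq. 9, its next update increases $u_j$ by between $h_t/(2\nu)$ and $3h_t/\nu$.

While the rates $h_t$ used so far sum to at most $L/12$, every wall with $j\ge m/4+1$ is therefore far. Each far wall contributes at least $L/(8\nu^2)$ to the error. The error is then at least $1/16$, both in (a) and in the problem of (b) that contains wall $m$.

So the sum must eventually exceed $L/12$. Truncate the sequence at the first $T$ for which it does. We may assume $T\le L$, since otherwise there is nothing to prove.

**The walls bound each rate.** We show by induction that $h_t<\bar h=8\nu\log\nu$ for all $t\le T$.

For rates below $\bar h$, the update map on $\{u\le-\log\nu\}$ has derivative $1-h_t(\rho+p(1-p))\in[0,1]$. So an update of two adjacent far walls leaves them within distance $1$ of each other.

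Let $j$ be the first wall that is far at time $t$. If $j>1$, then $u_j\ge-\log\nu-1$ at the moment wall $j-1$ ceased to be far, and $u_j$ has only increased since. If $j=1$, the same bound holds from the start.

A rate $h_t\ge\bar h$ would now take $u_j$ above $\log\nu$, and hence $p_j$ above $1/2$. By Eq. 9, the error of the problem containing wall $j$ would exceed $L/10$, which is excluded.

**The oscillators bound the average rate.** For an oscillator, Eq. 9 reads
$$u\leftarrow\big(1-h_t(\rho+\lambda\chi)\big)u,\qquad\chi=\frac{2\tanh(u/2)}{u}\in[1-u^2/12,\,1].$$
The bound $\delta_t\le L/10$ forces $N^4\lambda\tanh^2(u/2)\le1/5$. So $|u|\le2N^{-3/2}$ and $|\lambda\chi-\lambda|\le N^{-3}$ at all times.

Let $P(x)=\prod_{t\le T}(1-h_tx)$. Call a grid point $\lambda$ *good* if $\rho+\lambda$ is at distance at least $1/(8N)$ from every root of $P$. At a good point, replacing $\chi$ by $1$ changes each factor by a relative amount $O(N^{-2})$. Since $|u|$ grows by a factor of at most $2N^{3/2}$ overall, $|P(\rho+\lambda)|\le4N^{3/2}$.

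At most $L$ grid points fail to be good. So every point of $[0,1/4]$ is within $(L+1)/(4N)$ of a good one. Markov's inequality (Rivlin, 1990) gives $\max|P'|\le8L^2\max|P|$ on the interval $[\rho,\rho+1/4]$. It follows that $|P|\le8N^{3/2}\le N^2$ throughout this interval.

A polynomial of degree $T$ that is bounded by $1$ on $[-1,1]$ has absolute value at most $e^{T\sqrt{2y}}$ at $\pm(1+y)$, for $y\ge0$ (Rivlin, 1990). Apply this at the point $-1/\bar h$, using $\rho\le1/\bar h$. Since $1+y\ge2^y$ on $[0,1]$,
$$2^{L/(12\bar h)}\le\prod_{t\le T}\Big(1+\frac{h_t}{\bar h}\Big)=P(-1/\bar h)\le N^2\exp\Big(T\sqrt{32/\bar h}\Big).$$
Now $L/\bar h=m/(8\log\nu)$ is much larger than $\log N$. Therefore
$$T=\Omega\big(L/\sqrt{\nu\log\nu}\big).$$
Substituting $\nu=L^{2/3}$ gives (a), and $\nu=L^{1/2}$ gives (b). □
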